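# Boosted Flow Expansion for Out-of-Distribution Discovery: from Abstractions to Flow Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative discovery needs models that put non-negligible density on valid designs far from their training data. De Santi et al. [1] proved that verifier feedback can extend this *generable set* to every design reachable from a seed in $H$ local steps with margin $\epsilon$. Their theorem assumes that retraining covers every certified design, and that sampling finds a near-maximizer of uncertainty. We remove both assumptions. Our method, *Boosted Flow Expansion* (BoostFlow), repeatedly refits a model to mildly reweighted samples of itself. It asks only that training retain a constant fraction of the density on sufficiently heavy cells, which we prove for the exact minimizer of the empirical flow matching loss. The resulting flow covers a larger set at a higher density, is almost entirely valid, and uses a number of verifier calls independent of $H$. We prove that this number is optimal up to logarithms for kernels of finite rank in the worst case, and that the number of refits is near-optimal among local self-training loops.

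| | ActFlow [1] | BoostFlow | Lower bound |
|---|---|---|---|
| Model update | assumed energy model | flow matching | |
| Query selection | assumed $\alpha$-maximizer | model samples | |
| Verifier calls | $\tilde O(H\alpha^2\kappa^2\gamma^2/\epsilon^2)$ | $\tilde O(\gamma^2/(\epsilon+\Delta)^2+\kappa^2\gamma^2)$ | $\tilde\Omega(\gamma^2/(\epsilon+\Delta)^2)$ |
| Refits | one per call | $\tilde O(dH)$ | $\Omega(dH)$ for local loops |
| Density on target | $\tau_{\max}$ | $(1-3\eta)/\mathrm{vol}(\Omega_*)$ | |
| Valid mass | $\tau_{\max}\,\mathrm{vol}(R^H_\epsilon(S_0))$ | $1-\eta$ | |

*Table 1: Covering at level $(1-\Delta)\tau_{\max}$ in dimension $d$, with information gain $\gamma$ and logistic curvature constant $\kappa$. The parameters $B,\lambda,h,Lr$ of Sec. 2 are treated as constants. The last two rows take $\Delta=0$ and any small $\eta>0$.*

## 1 Introduction

Flow matching [3] trains a model to reproduce a data distribution, whereas discovery is concerned with valid designs that the data miss. De Santi et al. [1] formalized this goal as the expansion of the set on which a model has density at least $\tau$. They proposed ActFlow and analyzed it with tools from safe exploration [4].

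**A Core Limitation of the Existing Guarantee.** Two steps of that analysis are postulated. An energy-based abstraction gives the retrained model high density on all certified designs, including those it has never produced. A sampling oracle finds a nearly most uncertain generable design, even if such designs have exponentially small probability. The bound also repeats the full cost of learning the verifier at each of the $H$ steps. We therefore ask:

> *Can out-of-distribution coverage be derived from in-distribution training alone, and at what cost?*

**Our contributions.**

- We give an expansion algorithm that only samples, reweights and refits its own models. Its trainer may hallucinate arbitrarily (Theorem 4.1).
- We instantiate it with flow matching, obtaining a stronger conclusion than [1, Theorem 4.1] without either abstraction (Corollaries 4.2 and 4.3).
- We prove lower bounds for verifier calls and for refits. Together with the upper bounds, they show that the horizon $H$ is paid in training and need not be paid in verification (Theorems 5.1 and 5.2).

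## 2 From Reachable Sets to Connected Valid Regions

We work in a fixed representation space $\mathbb R^d$ with the Euclidean metric. We write $\mathbb B(z,t)$ for a closed ball, $\mathbb B_t=\mathbb B(0,t)$, and $s$ for the sigmoid.

### 2.1 The Verifier Model and the Known Guarantee

The statistical model is that of [1], with $3r$ as its inflation radius.

**Assumption 1 (Logistic verifier).** A call at $z$ returns a fresh Bernoulli label with mean $f(z)=s(g(z))$. The score $g$ is $L_g$-Lipschitz and has norm at most $B$ in the separable RKHS of a kernel $k$. For a threshold $h\in(0,1)$, the valid set $\Omega_*=\{f\ge h\}$ is compact and contains a known nonempty seed set $S_0$. For some $r>0$, we have $k(z,z)\le1$ on
$$A=\{z:\operatorname{dist}(z,\Omega_*)\le 3r\}.$$

Thus $f$ is $L$-Lipschitz with $L=L_g/4$. Fix $\lambda\ge1$, put $\kappa=1/\dot s(B)$, and let
$$\gamma_n=\sup_{z_1,\dots,z_n\in A}\tfrac12\log\det(I+G_n/\lambda),\qquad (G_n)_{ij}=k(z_i,z_j).$$
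Our $\lambda$ is the product $\lambda\kappa$ of [1]. For $0<\epsilon\le1-h$, the reachability operator is
$$R_\epsilon(S)=\{z:\exists z'\in S,\ f(z')-L|z-z'|\ge h+\epsilon\}.$$

Given a bound $\int e^g\le\bar Z$, let $\tau_{\max}=h/((1-h)\bar Z)$. Under its two abstractions, [1] obtains density $\tau_{\max}$ on $R^H_\epsilon(S_0)$ with probability $1-\delta$. The number of calls is of order
$$H\alpha^2\,\gamma\,\frac{\lambda B^2+\kappa^2(\gamma+\log(1/\delta))}{\epsilon^2},$$
where $\alpha\ge1$ is the approximation factor of the oracle.

### 2.2 A Larger Target

A generator may sample invalid designs, so it can cross narrow gaps that stop $R_\epsilon$.

**Definition 1 (Hop set).** Let $\mathcal R^0=S_0$ and
$$\mathcal R^m=\{z: f(z)\ge h+\epsilon,\ |z-z'|\le r\text{ for some }z'\in\mathcal R^{m-1}\}.$$

**Lemma 2.1.** *If $H\ge1$ and $M\ge H\lceil 1/(Lr)\rceil$, then $R^H_\epsilon(S_0)\subseteq\mathcal R^M$. There is also a finite $M_*\ge1$ such that $\mathcal R^M=\mathcal R^{M_*}$ for all $M\ge M_*$.*

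Hence $\mathcal R^{M_*}$ contains $R^H_\epsilon(S_0)$ for every $H\ge1$. We assume it is nonempty, since otherwise there is nothing to cover.

## 3 Algorithm: Boosted Flow Expansion

**High-level summary.** Each epoch advances by one hop. It perturbs the current samples, which gives every nearby target a positive but exponentially small probability. A *scouting* phase doubles the probability of undecided proposals until they are decided. A *filling* phase then doubles the probability of accepted ones until they are common.

**Cells and seeds.** Partition $\mathbb R^d$ into cubic *cells* of diameter $\rho$ and volume $v$, where
$$\rho=\min\Big\{\frac{\epsilon}{16L},\frac r{4d}\Big\},\qquad v=(\rho/\sqrt d)^d.$$
Cells of $\mathbb R^{2d}$ are products of two cells. A *histogram* is a density that is constant on cells. The histogram $\Pi\nu$ is obtained by sampling $\nu$ and redrawing the point uniformly in its cell.

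The algorithm takes a bound $V\ge\mathrm{vol}\{f\ge h+\epsilon/4\}$, for which $1/\tau_{\max}$ is always admissible. It also takes a distribution $\pi_0$ on $S_0$ giving mass at least $\omega_0>0$ to every cell that meets $S_0$. The uniform distribution on one seed per cell is an example.

**Verdicts.** A selective classifier, defined in Appendix A, marks each cell as *accepted*, *rejected* or *undecided*. The first two verdicts are permanent. They are computed on demand, so the grid is never enumerated. Let $S$ be the current union of accepted cells.

An *anchor* is a cell that is accepted or meets $S_0$. A product $Q'\times Q$ is *open* if $Q'$ is an anchor, $Q$ is undecided, and their centers are within $2r$. Generating each proposal together with an anchor keeps verifier calls near $\Omega_*$, whatever else the model produces.

**Bounded tilts.** For a set $D$, let $\mathrm{Tilt}(p,D)$ be the density proportional to $\Lambda p$ on $D$ and to $p$ elsewhere. It maximizes $q(D)-\mathrm{KL}(q\|p)/\log\Lambda$ over $q$. Rejection sampling draws from it exactly, using at most $\Lambda$ samples of $p$ on average.

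**Model update.** We require the following of the trainer $\mathrm{Fit}$, for some $C\ge1$ and $\eta\in(0,1/4]$.

**Assumption 2 (Heavy cells are not forgotten).** From samples of a histogram $q$ on $\mathbb R^d$ or $\mathbb R^{2d}$, $\mathrm{Fit}$ returns a probability density $p$ that can be sampled and evaluated. With probability at least $1-\delta_0$, every cell $Q$ with $q(Q)\ge\zeta$ has $p\ge q/C$ on at least a $1-\eta$ fraction of its volume.

This condition is one-sided and concerns only the training distribution. Total variation error $\eta\zeta/2$ implies it with $C=2$. Lemma C.1 proves it for flow matching.

For a budget of $N$ calls and $M\ge1$ epochs, set
$$\omega=\min\Big\{\omega_0,\frac v{2V}\Big\},\qquad \zeta=\frac{\omega v}{16C\,\mathrm{vol}(\mathbb B_{2r})},\qquad J=\Big\lceil\log_2\frac2\zeta\Big\rceil,\qquad \Lambda=8C,$$
$$K=\Big\lceil32C^2\log\frac1\eta\Big\rceil,\qquad n_0=\Big\lceil\Lambda\log\frac{4(N+MJ)}\delta\Big\rceil,\qquad \delta_0=\frac{\delta}{4(M(2J+1)+1)}.$$

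> **Algorithm 1: BoostFlow.** For $m=1,\dots,M$, aborting if $N$ calls are made:
>
> 1. **Perturb.** Let $\nu$ be the law of $(z',z'+\xi)$, with $z'\sim\pi_{m-1}$ and $\xi$ independent and uniform on $\mathbb B_{2r}$. Let $\nu_2$ be its second marginal.
> 2. **Scout.** Set $q\gets\Pi\nu$ and repeat $J$ times:
>    - Set $p\gets\mathrm{Fit}(q)$.
>    - While a fresh batch of $n_0$ samples of $p$ hits some open $Q'\times Q$, call the verifier at the center of one such $Q$ and update the classifier.
>    - Set $q\gets\Pi\,\mathrm{Tilt}(p,D)$, where $D$ is the union of the open products.
> 3. **Fill.** Set $q\gets\Pi\nu_2$ and $p\gets\mathrm{Fit}(q)$. Repeat $J$ times:
>    - Set $D\gets\{z\in S:p(z)<1/(\Lambda V)\}$.
>    - Set $q\gets\Pi\,\mathrm{Tilt}(p,D)$ and $p\gets\mathrm{Fit}(q)$.
> 4. **Harvest.** With the current $p$ and $S$, and $a=1/(32C^2V)$, define the sampler $\pi_m$ as follows. Draw $z\sim p$ and keep it with probability $\mathbf 1_S(z)\min\{1,a/p(z)\}$. Return the first point kept, redrawn uniformly in its cell. After $K$ failures, return a sample of $\pi_0$.

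## 4 Statistical Guarantees without Generative Abstractions

Let $\Gamma=\gamma_N+\log(4/\delta)$, and let $N$ satisfy
$$N\ \ge\ 2^{15}\gamma_N\Big(\frac{\lambda B^2+\Gamma}{\epsilon^2}+\kappa^2\Gamma\Big).\tag{1}$$
Such an $N$ exists if $\gamma_n^2=o(n)$, the growth condition also used in [1]. A known upper bound may replace $\gamma_N$ throughout.

**Theorem 4.1 (In-distribution training suffices for expansion).** *Under Assumptions 1 and 2, the following hold with probability at least $1-\delta$.*

1. *BoostFlow makes fewer than $N$ verifier calls, all in $A$.*
2. *Every output is valid: $\pi_M(\Omega_*)=1$.*
3. *On $\bigcup_{z\in\mathcal R^M}\mathbb B(z,\rho)$, the measure $\pi_M$ dominates $(1-2\eta)/V$ times Lebesgue measure.*

*The algorithm uses $M(2J+1)$ fits. Each training sample costs $O(C^2\log(1/\eta))$ model samples in expectation, and the scouting batches cost at most $n_0(N+MJ)$ in total.*

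Condition (1) involves neither the number of hops nor the quality of the trainer. Moreover, $\mathrm{vol}(\mathbb B_t)/v\le(5t/\rho)^d$. So if $V\le\mathrm{vol}(\mathbb B_{\bar r})$ with $\bar r\ge r$, then
$$J=O\big(d\log(\bar r/\rho)+\log(C/\omega_0)\big).$$

We next discharge Assumption 2 and output a single flow. Let $\bar\pi$ be the last harvest with no limit on the number of trials.

**Corollary 4.2 (Coverage by flow matching).** *Under Assumption 1 alone, let $\mathrm{Fit}$ be the empirical flow matching minimizer of Appendix C. With probability at least $1-\delta$, fewer than $N$ calls are made and the flow $p_{\rm out}=\mathrm{Fit}(\bar\pi)$ satisfies*
$$p_{\rm out}(\Omega_*)\ge1-\eta,\qquad p_{\rm out}(z)\ge\frac{1-3\eta}{\mathrm{vol}\{f\ge h+\epsilon/4\}}\quad\text{for every }z\in\mathcal R^M.$$

No density exceeds $1/\mathrm{vol}(\mathcal R^M)$ throughout $\mathcal R^M$, so this level is nearly optimal when the target fills most of $\Omega_*$. The gain over $\tau_{\max}$ can be superexponential. For $g(z)=1-|z|$ and $h=1/2$, we have $\int e^g=e\,d!\,\mathrm{vol}(\Omega_*)$, and the validity bound of [1] is at most $1/(e\,d!)$.

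**From positive margin to zero margin.** At the levels considered in [1], slack in $\tau$ can replace the margin.

**Corollary 4.3 (All horizons at once).** *Let $\tau=(1-\Delta)\tau_{\max}$, with $\Delta\in[0,1)$, $\epsilon\in[0,1-h]$ and $\epsilon+\Delta>0$. Put*
$$h'=\frac{(1-\Delta)h}{1-h\Delta},\qquad\epsilon'=h+\epsilon-h'\ \ge\ \epsilon+h(1-h)\Delta.$$
*Suppose Assumption 1 holds at threshold $h'$, and define $A$ and $\gamma_n$ accordingly. Run the method of Corollary 4.2 with parameters $(h',\epsilon')$, $V=e^{-\epsilon'}/\tau$, $\eta=\epsilon'/6$ and $M\ge M_*$. With probability at least $1-\delta$,*
$$\bigcup_{H\ge1}R^H_\epsilon(S_0)\ \subseteq\ \mathcal R^{M_*}\ \subseteq\ \{p_{\rm out}\ge\tau\},$$
*using fewer than $N$ calls, where $N$ satisfies (1) with $\epsilon'$ in place of $\epsilon$.*

For $\Delta=0$, this is the conclusion of [1] for all $H$ simultaneously. For $\Delta>0$, it permits $\epsilon=0$. The price of the latter is that locality and validity then refer to $h'$.

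## 5 Lower Bounds on Verification and Retraining

**Verifier calls.** The next bound allows unlimited computation and calls anywhere in $\mathbb R^d$. It does not require valid outputs.

**Theorem 5.1.** *Let $\epsilon,\Delta\ge0$ with $u=\epsilon+\Delta\in(0,1/80]$. Let $d\ge128\log(4/u)$ and $H\ge4800$. There is a family of verifiers satisfying Assumption 1 at both $h=1/2$ and $h'$, with $B=4$, a common kernel of rank at most $d+2$, and common $S_0,L_g,r,\bar Z$, for which the following holds.*

*Suppose a learner makes at most $n$ calls and, on each member of the family, returns with probability at least $1/2$ a density that is at least $(1-\Delta)\tau_{\max}$ on $R^H_\epsilon(S_0)$. Then*
$$n\ge2^{-21}\,d^2/(\epsilon+\Delta)^2.$$

On this family $\gamma_n\le\frac{d+2}2\log(1+n)$ and $\kappa=O(1)$. Corollary 4.3 with $\lambda=1$ therefore matches the bound up to logarithms.

**Refits.** We now consider self-training whose data stay near the valid set.

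**Definition 2 (Local loop).** A *local loop with selection factor* $\Lambda_0\ge1$ is a sequence of laws $p_0,\dots,p_T$, each on $A$ or $A\times A$, with $p_0(S_0)=1$. To sample $p_t$, one draws a parent from a law bounded by $\Lambda_0$ times a mixture of $p_0,\dots,p_{t-1}$. Each new component is obtained from a component of the parent by three moves:

1. an arbitrary displacement of length at most $r/d$;
2. the addition of conditionally rotation-invariant noise, possibly zero;
3. another arbitrary displacement of length at most $r/d$.

With an exact trainer, every successful run of BoostFlow is such a loop, with $\Lambda_0=K+1$.

**Theorem 5.2.** *For $d,H\ge2$, $r>0$ and $\epsilon\le1/10$, there is a verifier satisfying Assumption 1, with $h=1/2$ and $L=1/(4r)$, for which the following holds. Every local loop ending in a law on $\mathbb R^d$ with density at least $\tau$ on $R^H_\epsilon(S_0)$ obeys*
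$$T\log(4\Lambda_0)\ \ge\ \frac{(d-1)(H-5)}{20}-\log\frac1{\tau\,\mathrm{vol}(\mathbb B_{r/2})}.$$
*For $\tau=\tau_{\max}$ and $\bar Z=\int e^g$, the last logarithm is $O(d\log d+\log H)$.*

So for bounded $\Lambda_0$, one needs $\Omega(dH)$ refits once $H\gg\log d$, even if $g$ is known. On this instance, with $\epsilon=1/10$, BoostFlow uses $O(H(d\log d+\log H))$.

## 6 Related Work

**Flow-based design space exploration.** The problem and its statistical model are due to [1], the closest work. Verifier-constrained entropy maximization [2] has convergence guarantees when the verifier is known. Hanneke et al. [15] use validity queries to fit a given data distribution without invalid outputs. Ferbach et al. [16] show that retraining on curated samples concentrates on high-reward designs. Our goal is a pointwise density bound on an unknown region outside the data.

**Boosting and self-reweighting.** Scouting adapts Clarkson's argument [11]: repeatedly double the weight of a light set, and observe that no element can stay in it for long. Filling is closest to Zhong et al. [12], who double the weight of under-covered points to obtain pointwise coverage of a *given* distribution by a mixture of generators. Refitting to reweighted self-generated data also appears in Skew-Fit [13] and in conditioning by adaptive sampling [14]. We use these ideas to reach an unknown target in finitely many rounds, with noisy labels and an imperfect trainer.

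**Safe exploration and logistic bandits.** The reachability operator comes from Sui et al. [4]. Counting only uncertain queries is the principle of KWIK learning [6]. Prajapat et al. [5] use it to obtain a safe exploration bound with no horizon factor, assuming that uncertain points can be found. Curvature-free leading terms are known for logistic bandits [9, 10], and our two-stage classifier borrows the warm-up idea of that literature. Theorem 5.1 adapts hypercube constructions for linear and logistic bandits [17, 18] to a covering objective. Theorem 5.2 uses a classical superharmonic barrier argument.

## 7 Conclusion

Generable set expansion follows from a one-sided, in-distribution property of training. Its verification cost does not grow with the number of hops, while its retraining cost is about $d$ fits per hop.

The results have several limits. They concern a new algorithm in a fixed Euclidean representation, and do not analyze ActFlow as implemented. The mass floor $\zeta$ is exponentially small in $d$, so our flow matching trainer uses exponentially many unlabeled synthetic samples. We do not show that a neural network meets Assumption 2 more cheaply. Finally, Theorem 5.1 is a worst-case statement over kernels and does not address the additive $\kappa^2$ term.

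## References

[1] R. De Santi, B. Lee, C. Perez Jensen, K. Protopapas, S. Tang, C.-H. Liu, P. Chatterjee, Y. Yue, A. Krause. Active flow expansion for out-of-distribution discovery: from theory to molecules. arXiv:2606.08802, 2026.

[2] R. De Santi, K. Protopapas, Y.-P. Hsieh, A. Krause. Verifier-constrained flow expansion for discovery beyond the data. ICLR, 2026.

[3] Y. Lipman, R. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow matching for generative modeling. ICLR, 2023.

[4] Y. Sui, A. Gotovos, J. Burdick, A. Krause. Safe exploration for optimization with Gaussian processes. ICML, 2015.

[5] M. Prajapat, J. Köhler, M. Turchetta, A. Krause, M. Zeilinger. Safe guaranteed exploration for non-linear systems. arXiv:2402.06562, 2024.

[6] L. Li, M. Littman, T. Walsh. Knows what it knows: a framework for self-aware learning. ICML, 2008.

[7] Y. Abbasi-Yadkori. Online learning for linearly parametrized control problems. PhD thesis, University of Alberta, 2012.

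[8] J. Whitehouse, Z. S. Wu, A. Ramdas. On the sublinear regret of GP-UCB. NeurIPS, 2023.

[9] K.-S. Jun, L. Jain, B. Mason, H. Nassif. Improved confidence bounds for the linear logistic model and applications to linear bandits. arXiv:2011.11222, 2020.

[10] A. Akhavan, A. Shidani, A. Ayoub, D. Janz. Bernstein-type dimension-free concentration for self-normalised martingales. arXiv:2507.20982, 2025.

[11] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM, 1995.

[12] P. Zhong, Y. Mo, C. Xiao, P. Chen, C. Zheng. Rethinking generative mode coverage: a pointwise guaranteed approach. NeurIPS, 2019.

[13] V. Pong, M. Dalal, S. Lin, A. Nair, S. Bahl, S. Levine. Skew-Fit: state-covering self-supervised reinforcement learning. ICML, 2020.

[14] D. Brookes, H. Park, J. Listgarten. Conditioning by adaptive sampling for robust design. ICML, 2019.

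[15] S. Hanneke, A. Kalai, G. Kamath, C. Tzamos. Actively avoiding nonsense in generative models. COLT, 2018.

[16] D. Ferbach, Q. Bertrand, A. J. Bose, G. Gidel. Self-consuming generative models with curated data provably optimize human preferences. arXiv:2407.09499, 2024.

[17] O. Shamir. On the complexity of bandit linear optimization. COLT, 2015.

[18] S. Liu, A. Bakhtiari, A. Ayoub, B. Hao, C. Szepesvári. Learning what to recommend: minimax optimal simple regret in logistic bandits. arXiv:2601.21167, 2026.

## A Selective Logistic Classification of Cells

Let $t_\star=\operatorname{logit}(h+5\epsilon/8)$ and $\dot s_\star=\dot s(t_\star)$. Since $h+\epsilon\le1$, we have $3\epsilon/16\le\dot s_\star\le1/4$. We maintain two learners, with intervals and tolerances
$$I_1=[-B,B],\quad \chi_1=\tfrac12,\qquad I_2=[t_\star-2,t_\star+2],\quad \chi_2=\frac{\epsilon}{12\dot s_\star}<\tfrac12.$$
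Let $m_i=\min_{I_i}\dot s$. Then $m_1=1/\kappa$, and $m_2\ge e^{-2}\dot s_\star$ because $|(\log\dot s)'|\le1$. Let $s_i$ equal $s$ on $I_i$ and continue affinely with slope $m_i$ outside it.

Write $k_z=k(z,\cdot)$. From its own data $(z_j,y_j)$, learner $i$ forms $W_i=\lambda I+\sum_jk_{z_j}\otimes k_{z_j}$ and solves
$$\sum_j\big(s_i(\mu_i(z_j))-y_j\big)k_{z_j}+m_i\lambda\mu_i=0.\tag{2}$$
This is the optimality condition of a strongly convex problem, so it has a unique solution. Define the width
$$w_i(z)=b_i\|k_z\|_{W_i^{-1}},\qquad b_i=\sqrt\lambda B+m_i^{-1}\sqrt{\Gamma/2}.$$

A cell with center $c$ and no earlier verdict follows the first applicable rule.

1. If $w_1(c)>\chi_1$, it is undecided, and a label at $c$ goes to learner 1.
2. If $|\mu_1(c)-t_\star|>3/2$, it is accepted when $\mu_1(c)\ge t_\star$ and rejected otherwise.
3. If $w_2(c)>\chi_2$, it is undecided, and a label at $c$ goes to learner 2.
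4. It is accepted when $\mu_2(c)\ge t_\star$ and rejected otherwise.

The status of any cell is found by replaying these rules along the history of labels.

We use the self-normalized inequality in Hilbert space [7, 8]. Suppose the $z_j$ are predictable and the $\xi_j$ are conditionally centered and $\frac12$-sub-Gaussian. Then with probability at least $1-\delta'$, for all $n$,
$$\Big\|\sum_{j\le n}\xi_jk_{z_j}\Big\|^2_{(\lambda I+\sum_{j\le n}k_{z_j}\otimes k_{z_j})^{-1}}\le\frac12\Big(\frac12\log\det(I+G_n/\lambda)+\log\frac1{\delta'}\Big).\tag{3}$$

**Lemma A.1 (Sound verdicts from few calls).** *With probability at least $1-\delta/2$, the following hold throughout the run.*

- *(a) All calls lie in $A$, and there are fewer than $N$.*
- *(b) On every accepted cell, $f\ge h+\epsilon/4$.*
- *(c) No cell whose center has $f\ge h+7\epsilon/8$ is rejected.*

*Proof.* Each label is assigned to a learner before it is observed. So (3) applies to each learner, with $\xi_j=y_j-f(z_j)$ and $\delta'=\delta/4$. Condition on both events.

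We show by induction that all calls lie in $A$ and that each point given to learner $i$ has $g(z_j)\in I_i$. Suppose this holds so far, and put $\psi=\mu_i-g$. Taking the inner product of (2) with $\psi$ gives
$$\sum_j\big(s_i(\mu_i(z_j))-s_i(g(z_j))\big)\psi(z_j)+m_i\lambda\|\psi\|^2=\Big\langle\sum_j\xi_jk_{z_j},\psi\Big\rangle-m_i\lambda\langle g,\psi\rangle.$$
The left side is at least $m_i\|\psi\|_{W_i}^2$. The right side is at most $(\sqrt{\Gamma/2}+m_i\sqrt\lambda B)\|\psi\|_{W_i}$. Hence $|\mu_i(z)-g(z)|\le w_i(z)$ for all $z\in\mathbb R^d$.

Acceptance therefore implies $g(c)\ge t_\star-\chi_2$, and rejection implies $g(c)<t_\star+\chi_2$. Also
$$|s(t_\star\pm\chi_2)-s(t_\star)|\le e^{1/2}\dot s_\star\chi_2\le\epsilon/4.$$
This gives (c). It also gives $f(c)\ge h+3\epsilon/8$ at accepted centers, and (b) follows from $L\rho\le\epsilon/16$.

Every anchor thus meets $\Omega_*$. The next call is within $2r+\rho\le3r$ of $\Omega_*$, so it lies in $A$ and has $|g(c)|\le B$. If it goes to learner 2, then $|g(c)-t_\star|\le\frac32+\frac12$. This closes the induction.

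Finally, suppose learner $i$ receives $n_i\le N$ labels. At each of these calls, $\chi_i^2/b_i^2<\|k_c\|^2_{W_i^{-1}}\le1$. The product of the factors $1+\|k_c\|^2_{W_i^{-1}}$ over these calls is $\det(I+G_{n_i}/\lambda)$. Since $x\le2\log(1+x)$ on $[0,1]$, we get $n_i\le4\gamma_Nb_i^2/\chi_i^2$. By (1),
$$n_1+n_2\le\gamma_N\Big(32\lambda B^2+16\kappa^2\Gamma+\frac{72\lambda B^2+576e^4\Gamma}{\epsilon^2}\Big)<N.\qquad\blacksquare$$

## B Core Analysis of Boosted Flow Expansion

### B.1 Hop Sets Contain Reachable Sets

*Proof of Lemma 2.1.* If $z\in R_\epsilon(\{z'\})$, then $|z-z'|\le1/L$ and $f\ge h+\epsilon$ on the segment $[z',z]$. That segment splits into $\lceil1/(Lr)\rceil$ hops. The sets $\mathcal R^m$ increase for $m\ge1$, which gives the inclusion.

In a shortest chain of hops to a given point, the even-indexed points are pairwise more than $r$ apart. They lie in the compact set $\Omega_*$, so the lengths of such chains are uniformly bounded. ∎

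### B.2 Scouting and Filling

Let $\mathcal E$ be the event that the conclusions of Lemma A.1 hold, that every fit succeeds, and that every scouting tilt has $p(D)\le1/\Lambda$.

There are at most $N+MJ$ scouting batches. If the open products have mass above $1/\Lambda$, a fresh batch misses them with conditional probability at most $e^{-n_0/\Lambda}$. So the last requirement fails with probability at most $\delta/4$. The fits, including the extra one in Corollary 4.2, fail with total probability at most $\delta/4$. Thus $\Pr(\mathcal E)\ge1-\delta$, and we work on $\mathcal E$.

By Lemma A.1(b), $\mathrm{vol}(S)\le V$. Filling tilts therefore also have $p(D)\le1/\Lambda$. Consequently **every tilt has normalizing constant at most 2**.

**Lemma B.1 (Scouting decides every seeded cell).** *Suppose that at the start of an epoch $Q'$ is an anchor, the centers of $Q'$ and $Q$ are within $2r$, and $\nu(Q'\times Q)\ge\zeta$. Then $Q$ is decided when scouting ends.*

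*Proof.* Otherwise $Q'\times Q$ is open at all $J$ tilts. If its mass under $q$ is $x\ge\zeta$, its mass under $p$ is at least $x/(2C)$. Its mass under the next $q$ is then at least $\Lambda x/(4C)=2x$. After $J$ rounds the mass is at least $2^J\zeta\ge2$, which is impossible. ∎

**Lemma B.2 (Filling saturates every seeded accepted cell).** *Suppose $Q$ is accepted after the scouting phase of epoch $m$, and $\nu_2(Q)\ge\zeta$. Then $\pi_m$ has density at least $(1-2\eta)/V$ on $Q$. With unlimited harvest trials, the density is at least $(1-\eta)/\mathrm{vol}(S)$.*

*Proof.* Let $x_j$ be the value of $q$ on $Q$ after $j$ filling tilts, and suppose $vx_j\ge\zeta$. Then $p\ge x_j/C$ on at least half of $Q$. On $S$, the tilted density is at least $\frac12\min\{\Lambda p,1/(\Lambda V)\}$. Averaging over $Q$ gives
$$x_{j+1}\ge\min\{2x_j,\ 1/(32CV)\}.$$
Since $\zeta\le v/(32CV)$, the condition $vx_j\ge\zeta$ persists. Hence $x_J\ge\min\{2/v,1/(32CV)\}$. As $x_J\le1/v$, this forces $x_J\ge1/(32CV)$. The last fit thus has $p\ge a$ on a $1-\eta$ fraction of $Q$.

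A harvest trial succeeds with probability $P=\int_S\min\{p,a\}\le a\,\mathrm{vol}(S)\le aV$. It succeeds inside $Q$ with probability at least $(1-\eta)av$. The probability that some point is kept, and that the first one lies in $Q$, is therefore at least
$$(1-\eta)av\sum_{i<K}(1-aV)^i=(1-\eta)\frac vV\big(1-(1-aV)^K\big)\ge(1-2\eta)\frac vV.$$
With unlimited trials it is at least $(1-\eta)av/P\ge(1-\eta)v/\mathrm{vol}(S)$. The final redraw spreads this mass uniformly on $Q$. ∎

### B.3 Proof of Theorem 4.1

Part 1 is Lemma A.1(a). Part 2 holds because every output lies in $S\cup S_0\subseteq\Omega_*$. The costs can be read off Algorithm 1.

For part 3, we prove the following by induction on $m\ge1$. If $z\in\mathcal R^m$ and a cell $Q$ meets $\mathbb B(z,\rho)$, then $Q$ is accepted by the end of epoch $m$ and satisfies the conclusions of Lemma B.2 in that epoch.

Choose $z'\in\mathcal R^{m-1}$ with $|z-z'|\le r$, and let $Q'$ be its cell. Then $Q'$ is an anchor and $\pi_{m-1}(Q')\ge\omega$. For $m=1$ this holds by the choice of $\pi_0$. For $m>1$ it follows from the induction hypothesis and $\eta\le1/4$.

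Every point of $Q'$ is within $r+3\rho\le2r$ of every point of $Q$. Therefore
$$\nu_2(Q)\ge\nu(Q'\times Q)\ge\omega v/\mathrm{vol}(\mathbb B_{2r})\ge\zeta.$$
By Lemma B.1, $Q$ is decided. Its center has $f\ge h+\epsilon-2L\rho\ge h+7\epsilon/8$, so it is accepted by Lemma A.1(c). Lemma B.2 completes the induction. ∎

## C Flow Matching as the Trainer

Given a histogram $q$, draw
$$n=\big\lceil2\eta^{-2}\zeta^{-1}\log(1/(\zeta\delta_0))\big\rceil$$
samples. Let $\hat q$ be their empirical histogram, that is, the law of a random training point after dequantization.

Put $\varsigma=\eta\rho/(8d^2)$. For independent $x_0\sim\mathcal N(0,I)$, $x_1\sim\hat q$ and $t$ uniform on $[0,1]$, let $x_t=(1-(1-\varsigma)t)x_0+tx_1$. The trainer returns the flow of the velocity field $U$ that minimizes
$$\mathbb E\,\big|U(x_t,t)-\big(x_1-(1-\varsigma)x_0\big)\big|^2.$$
The minimizer is the conditional mean velocity. By [3, Theorems 1–3], its flow has the law of $x_t$ as its time-$t$ marginal. The terminal density is thus $p=\hat q*\mathcal N(0,\varsigma^2I)$, which can be sampled and evaluated.

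**Lemma C.1.** *With probability at least $1-\delta_0$, we have $\hat q\ge(1-\eta)q$ on all cells of $q$-mass at least $\zeta$. On this event, the condition in Assumption 2 holds with $C=4$.*

*Proof.* There are at most $1/\zeta$ such cells. By Chernoff's bound, each violates the first claim with probability at most $e^{-n\eta^2\zeta/2}\le\zeta\delta_0$.

In dimension at most $2d$, Markov's inequality shows that the Gaussian noise has norm below $2\sqrt d\,\varsigma$ with probability at least $1/2$. At points of a heavy cell that are at least this far from its boundary, $p\ge\hat q/2\ge q/4$. The remaining points occupy a fraction at most
$$2d\cdot\frac{4\sqrt d\,\varsigma}{\rho/\sqrt d}=\eta.\qquad\blacksquare$$

*Proof of Corollary 4.2.* Work on $\mathcal E$, where a fit succeeds if the event of Lemma C.1 holds. Fix $z\in\mathcal R^M$. By Appendix B.3, the histogram $\bar\pi$ is well defined and is at least $(1-\eta)/\mathrm{vol}(S)$ on every cell meeting $\mathbb B(z,\rho)$. These cells have mass at least $\zeta$, so $\hat q\ge(1-\eta)^2/\mathrm{vol}(S)$ on that ball.

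The Gaussian noise has norm above $\rho$ with probability at most $d\varsigma^2/\rho^2\le\eta$. Hence $p_{\rm out}(z)\ge(1-\eta)^3/\mathrm{vol}(S)$, and $S\subseteq\{f\ge h+\epsilon/4\}$.

For validity, $\hat q$ is supported on $S$, and the $\rho$-neighborhood of $S$ lies in $\Omega_*$. ∎

*Proof of Corollary 4.3.* We have $h-h'=h(1-h)\Delta/(1-h\Delta)$, which gives the bound on $\epsilon'$. We also have $e^{\operatorname{logit}h'}=\tau\bar Z$. The reachable sets and hop sets are unchanged because $h'+\epsilon'=h+\epsilon$.

Since $\operatorname{logit}'\ge4$, Markov's inequality gives
$$\mathrm{vol}\{f\ge h'+\epsilon'/4\}\le\bar Z\,e^{-\operatorname{logit}(h')-\epsilon'}=V.$$
Corollary 4.2 now yields density at least $(1-\epsilon'/2)e^{\epsilon'}\tau\ge\tau$ on $\mathcal R^{M_*}$, using $\epsilon'\le1$. Lemma 2.1 gives the other inclusion. ∎

## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 5.1

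**The family.** Let $X=[-1,1]^d$, and let $P$ be the projection onto $X$. For a small $t\le1/160$, chosen below, let $\mathcal N$ be a maximal $t$-separated subset of $X$. Put $a=80u\le1$ and $\ell=8a/t$. For $w\in\{\pm1\}^d$, define
$$g_0(z)=\big(2a-\ell\operatorname{dist}(z,\mathcal N)\big)_+-\ell\operatorname{dist}(z,X),\qquad g_w(z)=g_0(z)-4u+\frac ad\langle w,Pz\rangle.$$
Take $L_g=3\ell$, $r=1/(6\ell)$ and
$$k(z,z')=\tfrac13\Big(1+\tfrac1d\langle Pz,Pz'\rangle+\tfrac14g_0(z)g_0(z')\Big).$$

Then $g_w$ is $L_g$-Lipschitz and $\|g_w\|_k^2\le3(16u^2+a^2+4)\le16$. The valid sets at both thresholds lie in the compact set $\{g_w\ge-4u\}$, on which $g_0\ge-1$. As $g_0$ is $2\ell$-Lipschitz and at most 2, we get $|g_0|\le2$ on $A$. Hence $k(z,z)\le1$ there.

Let $S_0$ be the $t/32$-neighborhood of $\mathcal N$. It is valid, since $g_w\ge a/2-4u>0$ on it.

**The energy bound.** The balls of radius $t/2$ around $\mathcal N$ have disjoint interiors. The bumps of $g_0$, which have radius $t/4$, therefore have total volume at most $2^{-d}(2+t)^d$. Also $g_w\le3-\ell\operatorname{dist}(\cdot,X)$, so the integral of $e^{g_w}$ outside $X$ vanishes as $t\to0$. Using $\sinh(x)/x\le e^{x^2/6}$ on the rest of $X$,
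$$\limsup_{t\to0}\ \max_w\int e^{g_w}\le2^de^{-4u+a^2/(6d)}+e^3<2^de^{-3u}.$$
The last step uses $a^2/(6d)\le u/2$ and $2^du/4>e^3$. Fix $t$ so that $\bar Z=2^de^{-3u}$ is admissible for all $w$. Then $\tau_{\max}=1/\bar Z$.

**The target.** Let $T_w=\{z\in X:\langle w,z\rangle\ge d/8\}$. Join $z\in T_w$ to a net point within distance $t$. On this segment $g_w\ge6u-at\ge5.5u$. Since $s(x)\ge\frac12+\frac x5$ on $[0,1]$, we get $f\ge\frac12+1.1u$ there.

As $L=480u/t$, a step of length $t/4800$ costs only $0.1u$. Thus $T_w\subseteq R^H_\epsilon(S_0)$ for all $H\ge4800$.

**A successful output identifies a short list.** Let $p$ be any density, let $\tau=(1-\Delta)/\bar Z$, and put $E=\{z\in X:p(z)<\tau\}$. Since $\mathrm{vol}\{p\ge\tau\}\le1/\tau\le2^de^{-u}$, the set $E$ fills at least a $u/2$ fraction of $X$. Success requires that $w$ belong to
$$\mathcal W(p)=\{w':T_{w'}\cap E=\emptyset\}.$$

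By Hoeffding's inequality, at most a fraction $e^{-d/32}\le u/4$ of $X$ has $\|z\|_1<3d/8$. Let $F$ be the set of sign patterns of points $z\in E$ with $\|z\|_1\ge3d/8$. Under the uniform measure $\mu$ on $\{\pm1\}^d$, we then have $\mu(F)\ge u/4$.

If $w'$ is within Hamming distance $d/8$ of the sign pattern of such a $z$, then $\langle w',z\rangle\ge3d/8-2d/8=d/8$. So $\mathcal W(p)$ is at Hamming distance more than $d/8$ from $F$.

Let $\bar m$ be the mean Hamming distance to $F$. Applying the bounded differences inequality to both tails gives
$$\mu(F)\,\mu(\mathcal W(p))\le\exp\Big(-\frac{2\bar m^2+2(d/8-\bar m)_+^2}{d}\Big)\le e^{-d/64}.$$
Hence $\mu(\mathcal W(p))\le(4/u)e^{-d/64}\le e^{-d/128}$.

**Information.** Draw $w\sim\mu$. Let $\mathcal T$ be the transcript, including the learner's randomness, and let $\mathbb P_w$ be its law given $w$. The event $w\in\mathcal W(p)$ has probability at least $1/2$. It would have probability at most $e^{-d/128}$ if $w$ and $\mathcal T$ were independent. Data processing gives
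$$I(w;\mathcal T)\ge d/256-\log2\ge d/512.$$

Let $w^{(i)}$ be $w$ with coordinate $i$ flipped. This flip changes the score by at most $2a/d$ at every point. Since $\dot s\le1/4$, the KL divergence between labels with logits $x$ and $y$ is at most $(x-y)^2/8$. Independence of the coordinates, convexity of KL and the chain rule yield
$$I(w;\mathcal T)\le\sum_iI(w_i;\mathcal T\mid w_{-i})\le\sum_i\mathbb E\,\mathrm{KL}(\mathbb P_w\|\mathbb P_{w^{(i)}})\le\frac{na^2}{2d}=\frac{3200\,nu^2}d.$$
Combining the two bounds gives $n\ge2^{-21}d^2/u^2$. ∎

### D.2 Proof of Theorem 5.2

**The instance.** Let $\ell=(H-1)r/2$, and let $\Sigma$ be the segment from $0$ to $\ell e_1$. Define
$$g(z)=1-\operatorname{dist}(z,\Sigma)/r,\qquad k(z,z')=g(z)g(z')/9,\qquad S_0=\mathbb B_r.$$
Then $\Omega_*$ and $A$ are the $r$- and $4r$-neighborhoods of $\Sigma$. Assumption 1 holds with $B=3$ and $L=1/(4r)$.

On $\Sigma$ we have $f=s(1)>\frac12+\frac1{10}+\frac18$, so $R_\epsilon$ permits steps of length $r/2$ from $\Sigma$. Therefore $\mathbb B(\ell e_1,r/2)\subseteq R^H_\epsilon(S_0)$.

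**A barrier.** Write $z=(z_1,z_\perp)$ and put
$$\theta=\frac{d-1}{10r},\qquad\psi(z)=\exp\Big(\theta z_1-\frac{\theta|z_\perp|^2}{10r}\Big).$$
On the cylinder $Y=\{|z_\perp|\le5r\}$, the Laplacian and gradient satisfy
$$\frac{\nabla^2\psi}\psi=\theta^2-\frac{(d-1)\theta}{5r}+\frac{\theta^2|z_\perp|^2}{25r^2}\le0,\qquad|\nabla\log\psi|\le2\theta\le\frac d{5r}.$$

**One round.** A new component lies in $A$, so its position just after the noise lies in $Y$ almost surely. Given the position before the noise and the length of the noise, that position is uniform on a sphere. Since $Y$ is closed and convex, the enclosed ball lies in $Y$. The mean value inequality then shows that the noise does not increase the expectation of $\psi$.

The two displacements stay in $Y$ and together multiply $\psi$ by at most $e^{2/5}<2$. Let $\Psi$ be the sum of $\psi$ over the one or two components of a sample. Accounting for selection,
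$$\mathbb E_{p_t}\Psi\le4\Lambda_0\max_{t'<t}\mathbb E_{p_{t'}}\Psi.$$

**Conclusion.** We have $\psi\le e^{\theta r}$ on $S_0$ and $\psi\ge e^{\theta(\ell-r)}$ on $\mathbb B(\ell e_1,r/2)$. Hence
$$\tau\,\mathrm{vol}(\mathbb B_{r/2})\,e^{\theta(\ell-r)}\le\mathbb E_{p_T}\Psi\le(4\Lambda_0)^Te^{\theta r}.$$
This is the claimed inequality, since $\theta(\ell-2r)=(d-1)(H-5)/20$.

Finally, let $v_j$ be the volume of the $j$-dimensional unit ball. Then
$$\int e^g=e\big(d!\,v_dr^d+\ell\,(d-1)!\,v_{d-1}r^{d-1}\big).$$
So for $\tau=1/\int e^g$, the subtracted logarithm is $O(d\log d+\log H)$. ∎
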